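# The Statistical Price of No Justified Envy in Multi-Stage Decentralized Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-stage decentralized market, the responses to early offers tell an agent how later offers will be received. An agent that avoids justified envy must work down its ranking, so it can use these responses only by extrapolation. We determine what this costs when the acceptance probability is an unknown function of smoothness $\beta$. With $n$ arms and no fairness constraint, we find the minimax regret for every fixed number of stages, up to logarithmic factors. For $\beta\le 1/2$, the rates are $n,\ n^{2/3},\ n^{4/9},\ n^{4/13},\ n^{8/35},\dots$ In contrast, regret plus justified envy is linear in $n$ for every fixed number of stages, and making it polynomially smaller takes $\log_{1+\beta}\log n+O(1)$ stages. Limiting envy to a fraction $\varepsilon$ of the arms is equivalent to losing $\log_{1+\beta}\log(1/\varepsilon)+O(1)$ stages.

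## 1 Introduction

Colleges and employers fill their positions through a few rounds of binding offers, without knowing who will accept. Dai and Jordan [3] model this process as a *multi-stage decentralized matching market*. An agent pulls arms over $K$ stages, each arm accepts with a probability that depends nonparametrically on its score, and the agent pays a penalty for exceeding its quota. Their algorithm learns from historical data and skips arms whose acceptance is uncertain. It does so because good arms are lost to competitors between stages, and the skipped arms have *justified envy*.

The stages have a second use. A college that has heard from its first admitted students has data on this year's yield, with which it can plan its waiting-list offers. Fairness restricts these data. If offers follow the college's ranking, then every response comes from above the current cutoff, whereas every remaining decision concerns students below it. A few offers far down the list would supply the missing information, but the students passed over would have justified envy.

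We ask two questions. (i) How much is each stage worth to an agent that learns the acceptance probability during the matching itself? (ii) How much of that value survives a limit on justified envy? We study a market in which no arm leaves between stages. The reason for unfairness identified in [3] is then absent, and any remaining trade-off is statistical.

**Our contributions.** First, we determine the minimax regret exponent for every $K$ and every smoothness level (Theorem 1). The optimal algorithm locates the cutoff by random probing and extrapolation, and then uses its last stages to absorb sampling noise. The matching lower bound holds for all adaptive randomized strategies.

Second, we quantify the trade-off between welfare and fairness over all strategies. Two unconstrained stages give regret about $n^{2/3}$, while no fixed number of fair stages gives regret $o(n)$ (Theorem 2). We then find the rate at which envy can be exchanged for stages (Theorem 3). The impossibility persists for selective agents when arms have idiosyncratic fits (Proposition 1).

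**Related work.** Three lines of work are close to ours. The first concerns offers under uncertain acceptance. Che and Koh [2] show that aggregate uncertainty and competition lead colleges to target students strategically. Dai and Jordan show that a learned single-stage cutoff strategy is asymptotically fair [4]. They also show that additional stages help, and that their multi-stage algorithm creates more envy as its regularization grows [3]. Purohit et al. [12] and Epstein and Ma [5] give approximation algorithms for known acceptance probabilities. In particular, [5] proves that simultaneous offers in order of value are asymptotically optimal for large quotas when values are bounded below. We show that offers in order of value are not asymptotically optimal for any fixed $K\ge2$ when the probabilities must be learned.

The second line concerns sampling in few stages. Bartroff [1] steers a Brownian motion with known drift to a boundary, and shows that each stage essentially takes the square root of the remaining distance. The last phase of our algorithm, and the corresponding step of our lower bound, follow his idea. Our use of one hard alternative per stage comes from batched bandits [6, 8, 11]. Here each arm can be pulled only once, and exploratory acceptances consume the quota.

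The third line concerns constrained exploration. Joseph et al. [9] show that meritocratic fairness slows bandit learning. Losalka and Scarlett [10] note that bump functions outside an observed region obstruct safe exploration, and our lower bounds use nested bumps of this kind. To our knowledge, neither the exponents nor the exchange rate below has been obtained before.

## 2 Problem Formulation

**Participants' preferences.** Following [3], we take the view of one agent and summarize its competitors by an acceptance probability. Fix constants $0<\alpha<\rho<1/2$ and $\gamma>2$. There are $n$ arms, and the quota is $q=\lfloor\alpha n\rfloor$. Arm $j\in[n]$ has score $1-j/n$ and fit $1$, so its latent utility is $u_j=2-j/n$. We call $j$ its rank.

Arm $j$ is *willing*, written $Y_j=1$, if it prefers the agent to its outside option. The $Y_j$ are independent Bernoulli variables with means $\pi(j/n)$, and they do not change across stages. Write $S(t)=\sum_{j\le t}Y_j$.

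**Acceptance probabilities.** The agent knows only that this season's curve $\pi:[0,1]\to[\rho,1]$ lies in a class $\Pi$ of smoothness $\beta>0$. Put $\ell=\lceil\beta\rceil-1$. Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ supported in $[0,1]$ with $\int\varphi>1/2$. We assume that for some $L>0$ and $c_0\in(0,1/8]$:

- **(A1)** On every interval $I\subseteq[0,1]$, each $\pi\in\Pi$ is uniformly within $L|I|^\beta$ of a polynomial of degree at most $\ell$.
- **(A2)** $\Pi$ contains $\frac12+h\varphi((x-x_0)/w)$ whenever $[x_0,x_0+w]\subseteq[0,1]$ and $0\le h\le c_0w^\beta$.

We call the perturbation in (A2) a *bump* of height $h$. Hölder balls centered at $1/2$ satisfy both conditions. So do curves whose log odds lie in a ball of the Sobolev reproducing kernel Hilbert space of integer order $r\ge1$, as in [3, 4], with $\beta=r-1/2$. There (A1) is the Sobolev embedding, and (A2) holds because the log odds of a bump have norm $O(hw^{1/2-r})$.

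**Timeline and payoff.** At stage $k\in[K]$, the agent pulls a set $\mathcal B_k$ of new arms, chosen using earlier responses and private randomness. The willing arms in $\mathcal B_k$ accept, and acceptances are final. Let $N_k$ be the number of acceptances through stage $k$, and let $D_k=q-N_k$ be the remaining quota. With $\mathcal B=\bigcup_k\mathcal B_k$ and $N=N_K$, the payoff and regret are

$$
\mathcal U[\mathcal B]=\sum_{j\in\mathcal B}u_jY_j-\gamma(N-q)_+,\qquad \mathrm{Reg}=\max_{\mathcal B'\subseteq[n]}\mathcal U[\mathcal B']-\mathcal U[\mathcal B].
$$

We penalize realized over-enrollment, whereas [3] applies the penalty to expected enrollment. The benchmark enrolls the $q$ best willing arms. With unlimited stages, the agent attains it by pulling arms one at a time in rank order.

**Justified envy.** A willing arm has justified envy if, at the end of some stage, it has not been pulled although a worse arm has. Let $\mathrm{Env}$ be the number of such arms. A strategy is *fair* if $\mathrm{Env}=0$ always. Let $\mathrm{Env}^{\rm post}\le\mathrm{Env}$ count the willing arms that are never pulled although a worse arm enrolls. Our upper bounds hold for $\mathrm{Env}$, and our lower bounds hold even for $\mathrm{Env}^{\rm post}$.

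Define
$$\mathcal R_n(K,\varepsilon)=\inf\ \sup_{\pi\in\Pi}\mathbb E_\pi[\mathrm{Reg}],$$
where the infimum is over $K$-stage strategies with $\sup_\pi\mathbb E_\pi[\mathrm{Env}]\le\varepsilon n$. The unconstrained minimax regret is $\mathcal R_n(K)=\mathcal R_n(K,1)$. Asymptotic notation refers to $n\to\infty$ with the other parameters fixed, and $\widetilde O$ hides powers of $\log n$.

## 3 Statistical Learning within the Matching Process

### 3.1 Minimax regret

Set $\lambda_0=0$ and define

$$
\lambda_{i+1}=\max\Big\{(1+\beta)\lambda_i,\ \frac{3\lambda_i+1}{2}\Big\},\qquad
\Lambda_K=\min_{0\le i\le K-1}\big\{\lambda_i+2^{K-1-i}\big\}.
$$

The sequence $\Lambda_K$ is increasing, with $\Lambda_1=1$. We set $\Lambda_K=1$ for $K\le0$.

**Theorem 1.** *For every fixed $K\ge1$,*
$$
\Omega\big(n^{1/\Lambda_K}\big)\le\mathcal R_n(K)\le\widetilde O\big(n^{1/\Lambda_K}\big).
$$

The table lists the exponent $1/\Lambda_K$.

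| | $K=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| $\beta\le1/2$ | 1 | 2/3 | 4/9 | 4/13 | 8/35 | 16/97 |
| $\beta=1$ | 1 | 2/3 | 4/9 | 4/13 | 2/9 | 2/13 |
| $\beta=3/2$ | 1 | 2/3 | 4/9 | 4/13 | 8/41 | 8/57 |
| $\beta=5/2$ | 1 | 2/3 | 2/5 | 4/15 | 4/23 | 4/39 |

Three remarks help to interpret the theorem.

First, the formula reflects three sources of error. Suppose the agent can afford regret $R$ and has located the cutoff within a window of $a$ arms.

- Extrapolation predicts the number of willing arms in the window to within $a(a/n)^\beta$.
- A random probe costs $a/n$, so the agent can afford $nR/a$ probes. These give error $a\sqrt{a/(nR)}$.
- Sampling noise of order $\sqrt a$ remains under either method.

Thus $i$ learning stages shrink the window to $nR^{-\lambda_i}$, and each later stage takes its square root. The final window has size $R$ when $R=n^{1/\Lambda_K}$.

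Second, smoothness up to $\beta=1/2$ does not improve the exponent. In that range our algorithm never uses (A1), so the first row holds for arbitrary curves bounded below by $\rho$.

Third, the two-stage exponent is $2/3$ however large $\beta$ is.

### 3.2 A probe-and-extrapolate algorithm

The algorithm takes tolerances $d_1,\dots,d_K$ with $d_{k+1}\le d_k/2$, and probing rates $\theta_k\in[0,1/(4M)]$, where $M=12/\rho$ and $\theta_K=0$. It aims to leave about $d_k$ seats open after stage $k$.

It maintains a window $\mathcal W_k$ of arms, listed in rank order. For an initial segment $I$ of $\mathcal W_k$, let $S_k(I)$ count the willing arms of $I$ that are still unpulled after stage $k$.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. *Main block.* If $k=1$, the main block is empty. Otherwise, take the shortest initial segment $I$ of $\mathcal W_{k-1}$ with $\widehat S_{k-1}(I)\ge D_{k-1}-4d_k$, or $I=\emptyset$ if there is none. The main block consists of the unpulled arms of $I$.
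> 2. *Window.* Let $\mathcal W_k$ be the best $\lceil Md_k\rceil$ unpulled arms outside the main block, or all of them if fewer remain.
> 3. *Probes.* Mark each arm of $\mathcal W_k$ independently with probability $\theta_k$. Pull the main block and the marked arms together.
> 4. *Forecast.* If $k<K$, estimate $S_k$ by (1) or (2).

**Probe forecast.** This is a Horvitz–Thompson estimate [7]:
$$
\widehat S_k(I)=(\theta_k^{-1}-1)\sum_{j\in I\text{ marked}}Y_j.\tag{1}
$$

**Extrapolation forecast.** Let $t=\min\mathcal W_k-1$, so that all arms in $[t]$ have responded. Put
$$H_k=\lceil Md_k\rceil+\Big\lceil4M\sum_{l<k}\theta_ld_l\Big\rceil.$$
Let $Q$ be the polynomial of degree at most $\ell+1$ that agrees with $S$ at $t,t-H_k,\dots,t-(\ell+1)H_k$. Take $Q=0$ if these nodes are unavailable. Set
$$
\widehat S_k(I)=\sum_{j\in I\text{ unmarked}}\{Q(j)-Q(j-1)\}.\tag{2}
$$

Appendix A.3 gives parameters that attain Theorem 1. If every $\theta_k$ is zero, the algorithm is fair.

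## 4 Fairness and Economic Implications

**No justified envy.** The probes in Algorithm 1 pass over many arms. The next theorem shows that every strategy with a fixed number of stages and sublinear regret must do so.

**Theorem 2.** *(a) There are constants $c,C>0$, independent of $K$, such that the following holds for each fixed $K$ and all large $n$. Every $K$-stage strategy satisfies*
$$
\sup_{\pi\in\Pi}\mathbb E_\pi[\mathrm{Reg}+\mathrm{Env}]\ge n\,e^{-C(1+\beta)^K},
$$
*and some fair $K$-stage strategy satisfies $\sup_\pi\mathbb E_\pi[\mathrm{Reg}]\le Cn\,e^{-c(1+\beta)^K}$.*

*(b) Fix $\nu\in(0,1)$. The least number of stages with which $\sup_\pi\mathbb E_\pi[\mathrm{Reg}+\mathrm{Env}]\le n^\nu$ is attainable equals $\log_{1+\beta}\log n+O(1)$. The same holds among fair strategies.*

A fair agent therefore needs an unbounded number of stages to match the guarantee of an unconstrained agent with two. The number grows slowly, because the fair agent's loss per arm falls doubly exponentially in $K$.

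**Fairness vs. number of stages.** A market designer may tolerate envy among a small fraction of the arms. Any positive tolerance restores the rates of Theorem 1 after a delay.

**Theorem 3.** *For $\varepsilon\in(0,1/e]$, let $K_\varepsilon=\lceil\log_{1+\beta}\log(1/\varepsilon)\rceil$. There is an integer $C$, independent of $\varepsilon$ and $K$, such that for all fixed $\varepsilon$ and $K$,*
$$
\Omega\big(n^{1/\Lambda_{K-K_\varepsilon+C}}\big)\le\mathcal R_n(K,\varepsilon)\le\widetilde O\big(n^{1/\Lambda_{K-K_\varepsilon-C}}\big).
$$

The strategy behind the upper bound follows the ranking until its window has fewer than $\varepsilon n$ arms, and only then starts to probe. In [3], departures from the ranking occur early, while competitors can still take good arms. Under a small envy budget, departures made for information must wait.

**Idiosyncratic fits.** Fits mix arms of different scores in the agent's ranking, which might seem to provide exploration for free. For a selective agent, this does not remove the trade-off.

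**Proposition 1.** *Suppose instead that the arms have known scores and fits $(v_j,e_j)\in[0,1]^2$ whose empirical distribution converges to the uniform law. Let the utilities $u_j=v_j+e_j$ be distinct, and let arm $j$ be willing with probability $\pi(1-v_j)$. If $\alpha<1/4$, then for each fixed $K$, every $K$-stage strategy has $\sup_{\pi\in\Pi}\mathbb E_\pi[\mathrm{Reg}+\mathrm{Env}]=\Omega(n)$.*

## 5 Conclusion

Welfare and fairness conflict in multi-stage matching even when no arm is lost by waiting, because offers in rank order reveal too little about the arms that come next. We have determined the regret exponent for each fixed number of stages, and the number of stages that a limit on envy costs.

The lower bounds apply to any larger model that contains ours. The upper bounds assume that arms stay in the market and that acceptance depends on rank. Our results also require nonparametric uncertainty about the current season, and do not cover an agent whose history has reduced that uncertainty to a scalar state. Sharp rates with departing arms or heterogeneous fits remain open, as do the logarithmic factors in Theorem 1.

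## A Proofs

Throughout, $n$ is sufficiently large. We write $\mathbb P_0$ for the law under $\pi\equiv1/2$.

### A.1 Preliminaries

**Regret bounds.** For any $p\in[0,\gamma]$,
$$
\mathcal U[\mathcal B]=pq+\sum_{j\in\mathcal B}Y_j(u_j-p)-p(q-N)_+-(\gamma-p)(N-q)_+.
$$
Hence every payoff is at most $pq+\sum_jY_j(u_j-p)_+$. If $[t]\subseteq\mathcal B$, taking $p=2-t/n$ gives
$$
\mathrm{Reg}\le\gamma|N-q|+\sum_{j\in\mathcal B,\ j>t}\frac{j-t}{n}.\tag{3}
$$

Since $\rho>\alpha$, we have $S(n)\ge q$ except with exponentially small probability. On that event, let $J$ be the rank of the $q$th willing arm. Take $p=u_J\in[1,2]$ and compare $\mathcal B$ with $[J]$. With $c_\gamma=\min\{1,\gamma-2\}$,
$$
\mathrm{Reg}\ge c_\gamma|N-q|+\sum_{j\in\mathcal B\triangle[J]}Y_j|u_j-u_J|.\tag{4}
$$
Deleting surplus acceptances shows that, on every outcome,
$$
\mathrm{Reg}\ge c_\gamma(N-q)_+.\tag{5}
$$

**The critical scales.** Fix $K$, put $R=n^{1/\Lambda_K}$, and define
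$$
g(a)=a\min\Big\{(a/n)^\beta,\sqrt{a/(nR)}\Big\},\qquad a_1=n,\qquad a_{k+1}=\max\{g(a_k),\sqrt{a_k}\}.
$$

**Lemma 1.** *The $a_k$ are powers of $n$ with strictly decreasing exponents, and $a_K=R$. There is $k^*\in[K]$ such that $a_{k+1}=g(a_k)$ and $a_k^2\ge nR$ for $k<k^*$, while $a_{k+1}=\sqrt{a_k}$ for $k^*\le k<K$.*

*Proof.* The exponents decrease because $g(a)\le aR^{-1/2}$ for $a\le n$. The ratio $g(a)/\sqrt a$ is increasing in $a$, so once $g(a_k)\le\sqrt{a_k}$, this persists. Let $k^*$ be the first such index, or $K$ if none occurs earlier. For $k<k^*$, the inequality $g(a_k)>\sqrt{a_k}$ implies $a_k^2>nR$.

Direct calculation gives $g(nR^{-\lambda_i})=nR^{-\lambda_{i+1}}$. Both maps in the recursion are increasing, so for $0\le i<K$,
$$
a_K\ge(nR^{-\lambda_i})^{2^{-(K-1-i)}}=R^{(\Lambda_K-\lambda_i)/2^{K-1-i}},
$$
with equality at $i=k^*-1$. The largest of these exponents is $1$, by the definition of $\Lambda_K$. ∎

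### A.2 Analysis of Algorithm 1

We allow the algorithm to start after preliminary stages that have pulled a top segment of the ranking and left quota $D_0$.

**Lemma 2.** *There is $C_1\ge1$, depending only on the model constants, with the following property. Suppose that $d_K\ge n^\eta$ and each $\theta_kd_k$ is zero or at least $n^\eta$, for a fixed $\eta>0$. Suppose that each stage $k<K$ uses either*

- *forecast (1), with $\theta_k>0$ and $d_{k+1}\ge C_1\sqrt{d_k\log n/\theta_k}$; or*
- *forecast (2), with $(\ell+3)H_k\le q$ and $d_{k+1}\ge C_1\max\{d_k(H_k/n)^\beta,\sqrt{d_k\log n}\}$.*

*Then, outside an event of probability $O(n^{-2})$, the condition $2d_1\le D_0\le5d_1$ implies*
$$
\mathrm{Reg}\le5\gamma d_K+\frac{4M}{n}\sum_{k<K}\theta_kd_kH_k.\tag{6}
$$

Regret is always $O(n)$, so the exceptional event adds $o(1)$ to its expectation.

*Proof.* **Step 1: concentration.** The tolerances halve, so $K=O(\log n)$. By the Chernoff and Hoeffding inequalities, the following hold together with probability $1-O(n^{-2})$.

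- (i) Stage $k$ has at most $4M\theta_kd_k\le d_k$ probes.
- (ii) $S(n)\ge q$, and each full-sized window $\mathcal W_k$ contains at least $5d_k$ willing arms.
- (iii) $|\sum_{j\in A}(Y_j-\pi(j/n))|\le C\sqrt{|A|\log n}$ whenever $A$ is an interval of ranks or the unmarked part of an initial segment of a window.

For the statements about windows, we condition on the history that determines the set. Its arms are then unpulled and keep their independent laws.

The only gaps in a window are earlier probes. So (i) gives $\mathcal W_k\subseteq(t,t+H_k]$, where $t=\min\mathcal W_k-1$.

**Step 2: forecast (1).** Let $\zeta_j$ indicate that arm $j$ is marked. Then
$$\widehat S_k(I)-S_k(I)=\sum_{j\in I}Y_j(\zeta_j/\theta_k-1).$$
Given all the $Y_j$ and the earlier marks, the summands are independent, centered and bounded by $1/\theta_k$. Their total variance is at most $|\mathcal W_k|/\theta_k$. Since $\theta_kd_k\ge n^\eta$, Bernstein's inequality bounds all these errors by $C\sqrt{d_k\log n/\theta_k}$ with probability $1-O(n^{-2})$.

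**Step 3: forecast (2).** Write $H=H_k$ and suppose $t\ge(\ell+1)H$. Let $f$ be the polynomial from (A1) for the ranks from $t-(\ell+1)H$ to $\min\{n,t+H\}$. Let $Q_0$ be the polynomial of degree at most $\ell+1$ with $Q_0(t)=S(t)$ and $Q_0(x)-Q_0(x-1)=f(x/n)$. By (iii), at each interpolation node,
$$|Q-Q_0|\le C\{H(H/n)^\beta+\sqrt{H\log n}\}.$$
The polynomial $x\mapsto(Q-Q_0)(t+Hx)$ thus obeys this bound at $0,-1,\dots,-(\ell+1)$. By Lagrange interpolation, its derivative on $[0,1]$ obeys the same bound with a larger constant. Hence, for $j\in\mathcal W_k$,
$$
|Q(j)-Q(j-1)-\pi(j/n)|\le C\{(H/n)^\beta+\sqrt{\log n/H}\}.
$$
Summing, and using (iii) and $H\ge d_k$, bounds the forecast error by $C\{d_k(H/n)^\beta+\sqrt{d_k\log n}\}$.

Choose $C_1$ so that the errors in Steps 2 and 3 are at most $d_{k+1}$.

**Step 4: tracking the quota.** Let $D_k'$ be the remaining quota after counting the main block of stage $k$, but not its probes. We show by induction that $2d_k\le D_k'\le5d_k$. This is assumed for $k=1$. Suppose it holds for some $k<K$.

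The acceptances counted in $D_k'$ come from $[t]$ or from earlier probes. Thus $t\ge q-5d_k-H_k\ge q-2H_k$, and Step 3 applies whenever forecast (2) is used.

By (i), $D_k\ge d_k\ge2d_{k+1}$. By (ii), the window contains at least $D'_k$ willing arms, whether it is full-sized or contains all remaining arms. So $S_k(\mathcal W_k)\ge D_k$, and the segment $I$ sought at stage $k+1$ exists. It satisfies $S_k(I)\ge D_k-5d_{k+1}$, which gives $D'_{k+1}\le5d_{k+1}$.

If $I$ is empty, then $D'_{k+1}=D_k\ge2d_{k+1}$. Otherwise, minimality gives $S_k(I)\le D_k-3d_{k+1}+1$, and again $D'_{k+1}\ge2d_{k+1}$.

**Step 5: regret.** We now have $|N-q|\le5d_K$. Apply (3) to the longest top segment contained in $\mathcal B$. Every pulled arm beyond it is a probe, and a stage-$k$ probe lies at most $H_k$ ranks beyond it. Together with (i), this proves (6). ∎

### A.3 Proofs of the upper bounds

**Theorem 1.** The case $K=1$ is trivial. For $K\ge2$, take $d_1=q/2$ and
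$$\theta_k=\min\{1/(4M),\ nR/a_k^2\}\quad(k<K),\qquad d_k=a_k(\log n)^{s_k}\quad(k\ge2),$$
with constants $s_k\ge0$ chosen successively. Then
$$\theta_ka_k\asymp\min\{a_k,nR/a_k\}\in[R,\sqrt{nR}],\qquad H_k=\widetilde O(a_k+\sqrt{nR}).$$

Use forecast (2) if $a_k^2\ge nR$ and $(a_k/n)^\beta<\sqrt{a_k/(nR)}$. This excludes $k=1$, so $H_k=\widetilde O(a_k)=o(n)$. The tolerance that Lemma 2 requires is then $\widetilde O(\max\{g(a_k),\sqrt{a_k}\})=\widetilde O(a_{k+1})$.

Otherwise use forecast (1). The required tolerance is
$$\widetilde O\big(\max\{\sqrt{a_k},\ a_k\sqrt{a_k/(nR)}\}\big)=\widetilde O(a_{k+1}),$$
because the second term is either smaller than the first or equal to $g(a_k)$.

A suitable $s_{k+1}$ therefore exists, and Lemma 1 gives $d_{k+1}\le d_k/2$. Finally, $d_K=\widetilde O(R)$ and $\theta_kd_kH_k/n=\widetilde O(R)$, so (6) is $\widetilde O(R)$. The argument works for any $d_1\asymp n$ that satisfies the starting condition of Lemma 2. ∎

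**Theorem 2.** Take all $\theta_k=0$, so that $H_k\le2Md_k$. Put $C_2=C_1(2M)^\beta$. Choose $\varepsilon_0>0$ with $C_2\varepsilon_0^\beta\le1/2$ and $2M(\ell+3)\varepsilon_0\le\alpha/2$. Set
$$
d_1=\varepsilon_0n,\qquad d_{k+1}=\max\{C_2d_k(d_k/n)^\beta,\ d_k^{2/3}\}.\tag{7}
$$

Begin with $k_0$ preliminary stages, where $k_0$ is a constant with $(1-\rho/2)^{k_0}\le\varepsilon_0$. In each, pull the best $D-\lceil2d_1\rceil$ unpulled arms, where $D$ is the remaining quota. This excess stays nonnegative. While it exceeds $d_1$, each stage multiplies it by at most $1-\rho/2$, except with exponentially small probability. Thus $2d_1\le D_0\le5d_1$ afterwards.

Now run Algorithm 1 with forecast (2). The strategy is fair, and Lemma 2 bounds its regret by $5\gamma$ times the last tolerance.

While the first term in (7) is the larger, $z_k=C_2(d_k/n)^\beta$ satisfies $z_{k+1}=z_k^{1+\beta}$. Therefore
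$$
d_k\le n\,2^{-(1+\beta)^{k-1}/\beta}.\tag{8}
$$
For fixed $k$ and large $n$, this case applies and $d_k/n$ is a constant. This proves the upper bound in (a) when $K>k_0$. For $K\le k_0$, pull no arms and enlarge $C$.

For (b), stop at the first $k$ with $d_k\le n^\nu/(10\gamma)$. Then $d_k\ge n^{\nu/2}$, so Lemma 2 applies. By (8), the first term of (7) is the larger for at most $\log_{1+\beta}\log n+O(1)$ steps. After that the second term stays larger, and $O(1)$ further steps suffice. ∎

**Theorem 3.** Let $m$ be the first index in (7) with $d_m\le\varepsilon n/(2M)$. By (8), $m\le K_\varepsilon+O(1)$ uniformly in $\varepsilon$. For fixed $\varepsilon$, we have $d_m\asymp n$.

Use the fair schedule before index $m$. From index $m$ on, use the schedule of Theorem 1 for $K'=K-k_0-m+1$ stages, with first tolerance $d_m$. By Lemma 2, the regret is $\widetilde O(n^{1/\Lambda_{K'}})$.

An arm can have justified envy only if it lies in a window that was probed. Hence $\mathrm{Env}\le\sum_{k\ge m}\lceil Md_k\rceil\le\varepsilon n/2+o(n)$ on every outcome. If $K'\le1$, pulling no arms gives the claimed bound. ∎

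### A.4 Proofs of the lower bound in Theorem 2 and of Proposition 1

The following lemma shows that a strategy with little envy must advance slowly down its ranking. It allows arbitrary arm-wise acceptance probabilities.

**Lemma 3.** *Let $0\le t_0\le\dots\le t_m\le n$ be integers, and let $\Delta_k>0$. For $k\in[m]$, let $p^k\in[\rho,1]^n$ satisfy $p^k_j=1/2$ for $j\le t_{k-1}$ and $\sum_{j\le t_k}p_j^k\ge q+2\Delta_k$. Let $G$ be the event that the first $m$ stages pull only arms in $[t_m]$. Then*
$$
\mathbb P_0(G^c)\le\frac1\rho\sum_{k=1}^m\left\{\frac{\mathbb E_{p^k}[\mathrm{Env}^{\rm post}+(N-q)_+]}{\Delta_k}+e^{-2\Delta_k^2/n}\right\}.
$$

*Proof.* Let $F_k$ be the event that $\mathcal B_l\subseteq[t_l]$ for all $l<k$ but $\mathcal B_k\not\subseteq[t_k]$. These events cover $G^c$.

The event $F_k$, and on it the arm $j^*=\max\mathcal B_k>t_k$, are determined by the private randomness and $Y_1,\dots,Y_{t_{k-1}}$. Therefore
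$$\mathbb P_{p^k}(F_k,\ Y_{j^*}=1)\ge\rho\,\mathbb P_0(F_k).$$
When $j^*$ accepts, each willing arm in $[t_k]$ either enrolls or has ex-post envy. Then $\mathrm{Env}^{\rm post}+(N-q)_+\ge S(t_k)-q$. By Hoeffding's inequality, $S(t_k)-q\ge\Delta_k$ except with probability $e^{-2\Delta_k^2/n}$. Apply Markov's inequality and sum over $k$. ∎

**Nested bumps.** Set
$$w_0=\alpha/2,\qquad w_k=c_02^{-3-\beta}w_{k-1}^{1+\beta},\qquad t_k=\lfloor2q-w_kn\rfloor.$$
Then $w_k\le w_{k-1}/2$, and $\log(1/w_k)\le C(1+\beta)^k$ with $C$ independent of $k$.

Suppose $w_m\ge n^{-1/4}$. Let $p^k$ have a bump of height $c_0(w_{k-1}/2)^\beta$ on the ranks in $(2q-w_{k-1}n,\ 2q-w_{k-1}n/2)$. The bump lies in $(t_{k-1},t_k]$. Since $\int\varphi>1/2$, it adds at least $2w_kn$ expected willing arms. So Lemma 3 applies with $\Delta_k=w_kn/2$. Writing $\Xi=\sup_\pi\mathbb E_\pi[\mathrm{Env}^{\rm post}+(N-q)_+]$, we obtain
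$$
\mathbb P_0(G^c)\le\frac{4\Xi}{\rho w_mn}+o(1),\tag{9}
$$
uniformly over such $m$.

**Theorem 2.** Take $m=K$. Under $\mathbb P_0$, with probability tending to one, $S(t_K)\le q-w_Kn/4$ and $S(n)\ge q$. By (4),
$$\mathbb E_0[\mathrm{Reg}]\ge c_\gamma(w_Kn/4)\{\mathbb P_0(G)-o(1)\}.$$
By (9), either $\Xi\ge\rho w_Kn/8$ or $\mathbb P_0(G)\ge1/2-o(1)$. Using (5) in the first case, both cases give
$$\sup_\pi\mathbb E_\pi[\mathrm{Reg}+\mathrm{Env}^{\rm post}]\ge cw_Kn$$
whenever $w_K\ge n^{-1/4}$, with $c$ independent of $K$. This proves (a).

For (b), let $\eta=\min\{1/4,(1-\nu)/2\}$. If $C(1+\beta)^K\le\eta\log n$, then $w_K\ge n^{-\eta}$ and the bound exceeds $n^\nu$. ∎

**Proposition 1.** Rank the arms by utility. Let $T(y)=\{(v,e)\in[0,1]^2:v+e\ge y\}$ and $y^*=2-2\sqrt\alpha\in(1,2)$, so that $T(y^*)$ has area $2\alpha$.

Start from $y_0=2$. Given $y_{k-1}>y^*$, let $\pi_k$ have a nonzero bump supported on the scores $v\in[y^*-1,y_{k-1}-1]$. Arms in $T(y_{k-1})$ have $v\ge y_{k-1}-1$ and are unaffected. The integral of $\pi_k(1-v)$ over $T(y^*)$ exceeds $\alpha$. By continuity, so does its integral over $T(y_k)$ for some $y_k\in(y^*,y_{k-1})$.

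Let $t_k$ count the arms in $T(y_k)$. By weak convergence, there is $c>0$ such that Lemma 3 applies with $m=K$ and every $\Delta_k=cn$, and such that $t_K/2\le q-2cn$.

Under $\mathbb P_0$, with probability tending to one, $S(t_K)\le q-cn$ and $T(1)$ contains at least $q$ willing arms. Then $u_J\ge1$, so (4) gives linear regret on $G$. If instead $\mathbb P_0(G)<1/2$, Lemma 3 and (5) give linear regret plus envy under some $\pi_k$. ∎

### A.5 Proofs of the lower bounds in Theorems 1 and 3

**Lemma 4.** *Fix $m\ge0$, $K\ge1$ and $w\in(0,\alpha/2]$. For a strategy with $m+K$ stages, let $G$ be the event that its first $m$ stages pull no arm of rank greater than $2q-wn$. No sequence of such strategies, with $n\to\infty$, satisfies both $\mathbb P_0(G)\ge1/3$ and $\sup_\pi\mathbb E_\pi[\mathrm{Reg}]=o(n^{1/\Lambda_K})$.*

*Proof.* Suppose such a sequence exists, and use $R$, $a_k$ and $k^*$ from Lemma 1. Then $\mathrm{Reg}=o_P(R)$ under every sequence of curves in $\Pi$.

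Renumber the last $K$ stages as $1,\dots,K$. Let $\mathcal F_k$ contain the private randomness and the history through stage $k$, with $\mathcal F_0$ covering the first $m$ stages. Note that $\mathcal B_{k+1}$ is $\mathcal F_k$-measurable.

We use the following counting fact. Suppose the arms of a random set are revealed one at a time, each being willing with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability that the set has at least $x$ arms but fewer than $x/4$ willing ones is at most $e^{-x/8}$. So if $x\to\infty$ and the set has $o_P(x)$ willing arms, it has $o_P(x)$ arms. This applies to pulled arms in the order of pulling, and to never-pulled arms given the final history.

**Step 1: the alternatives.** Put $a_0=n$ and $b_0=wn$. For $0\le k<k^*$, define
$$
h_k=c_0\Big(\frac{b_k}{2a_k}\Big)^\beta\frac{a_{k+1}}{a_k},\qquad b_{k+1}=\frac{h_kb_k}{8},\qquad I_k=(2q-b_k,\ 2q-b_k/2).
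$$
By induction, each $b_k/a_k$ is a constant in $(0,1]$. Since $a_{k+1}/a_k\le(a_k/n)^\beta$, (A2) permits a bump of height $h_k$ on the ranks in $I_k$.

Let $\mathbb P^{(k)}$ be the resulting law. Write its acceptance probabilities as $1/2+\delta_j$, and put $\mu_k=\sum_j\delta_j$. For $0\le k<k^*$,
$$
2b_{k+1}\le\mu_k\le b_k/16+1,\qquad \mu_k\asymp h_ka_k\asymp a_{k+1}\ge R,\qquad a_k\ge\sqrt{nR}\gg\sqrt n.\tag{10}
$$

Let $X_k$ count the arms of rank greater than $2q-b_k$ pulled through stage $k$. We will show, for $0\le k<k^*$, that
$$
h_k^2X_k\mathbf 1_G\to0\quad\text{and}\quad X_k\mathbf 1_G/a_k\to0\quad\text{in }\mathbb P_0\text{-probability}.\tag{11}
$$
This is immediate for $k=0$, since $X_0=0$ on $G$. For $k\ge1$, it suffices to show $X_k\mathbf 1_G=o_P(nR/a_k)$, because $h_k^2\le a_k/(nR)$ and $nR/a_k\le a_k$.

**Step 2: change of measure.** Suppose (11) holds at $k$. We claim that for $\mathcal F_k$-measurable $\psi\in[0,1]$,
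$$
\mathbb E^{(k)}[\psi]\to0\quad\Longrightarrow\quad\mathbb E_0[\psi\mathbf 1_G]\to0.\tag{12}
$$
The likelihood ratio on $\mathcal F_k$ is $\Gamma=\prod\{1+2\delta_j(2Y_j-1)\}$, where the product runs over the arms of $I_k$ pulled so far.

Choose integers $x_n$ with $h_k^2x_n\to0$ and $\mathbb P_0(G,X_k>x_n)\to0$. Let $\widetilde\Gamma$ be the product stopped after at most $x_n$ factors, taken in the order of pulling. Then $\mathbb E_0\widetilde\Gamma=1$ and $\mathbb E_0\widetilde\Gamma^2\le(1+4h_k^2)^{x_n}\to1$.

Since $\Gamma=\widetilde\Gamma$ when $X_k\le x_n$, we get $\mathbb P_0(G,\Gamma<1/2)\to0$. The claim follows from
$$\mathbb E_0[\psi\mathbf 1_G]\le2\mathbb E^{(k)}[\psi]+\mathbb P_0(G,\Gamma<1/2).$$

**Step 3: few arms near the cutoff are pulled early.** Suppose (11) holds at $k$, and $k+1<k^*$. Work under $\mathbb P^{(k)}$.

Since $b_{k+1}\le b_k/64$, the bump ends before rank $2q-2b_{k+1}$. So $S(2q-2b_{k+1})$ has mean at least $q+b_{k+1}-1$. As $b_{k+1}\gg\sqrt n$, we have $J\le2q-2b_{k+1}$ with probability tending to one.

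By (4), each willing arm counted in $X_{k+1}$ then costs at least $b_{k+1}/n$. The counting fact gives $X_{k+1}=o_P(nR/a_{k+1})$. Because $X_{k+1}$ is $\mathcal F_k$-measurable, (12) transfers this bound to $\mathbb P_0$ on $G$. This proves (11) for all $k<k^*$.

**Step 4: many seats are open after stage $k^*$.** Put $k=k^*-1$ and work under $\mathbb P^{(k)}$. By (10), $S(2q-b_k/4)$ has mean at most $q-b_k/16+1$. Hence $J\ge2q-b_k/4$ with probability tending to one.

By (4), each willing arm of $I_k$ that is never pulled then costs at least $b_k/(4n)$. By the counting fact, the number $Z$ of never-pulled arms in $I_k$ is $o_P(nR/a_k)$. Therefore $h_kZ=o_P(\mu_k)$.

Write $Y_j=Y_j^0+V_j$, where the independent pairs $(Y_j^0,V_j)$ equal $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $1/2$, $\delta_j$ and $1/2-\delta_j$. The strategy observes only $Y_j$. Let $\widetilde N=N_k+\sum_{j\in\mathcal B_{k+1}}Y_j^0$, and let $A$ be the set of arms pulled after stage $k$. Then
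$$
N\ge\widetilde N+\sum_{j\in A}V_j,\qquad\sum_{j\in A}\delta_j\ge\mu_k-h_kX_k-h_kZ.
$$
The sum $\sum_{j\in A}(V_j-\delta_j)$ is the terminal value of a martingale with variance at most $\mu_k$, so it is $o_P(\mu_k)$. Also, $(N-q)_+=o_P(\mu_k)$ by (5) and (10). It follows that
$$
\mathbb P^{(k)}\big(h_kX_k\le\mu_k/4,\ \widetilde N>q-\mu_k/2\big)\to0.
$$

Given $\mathcal F_k$, the law of $\widetilde N$ is that of $N_k+\mathrm{Bin}(|\mathcal B_{k+1}|,1/2)$. This is also the conditional law of $N_{k+1}$ under $\mathbb P_0$. Apply (12) to
$$\psi=\mathbf 1\{h_kX_k\le\mu_k/4\}\,\mathbb P_0(N_{k+1}>q-\mu_k/2\mid\mathcal F_k).$$
By (10) and (11), $\mathbb P_0(G,h_kX_k>\mu_k/4)\to0$. Since $\mu_k/2\ge b_{k^*}$, we conclude that
$$
\mathbb P_0(G,\ D_{k^*}<b_{k^*})\to0.\tag{13}
$$

**Step 5: the remaining stages.** Work under $\mathbb P_0$. Fix a constant $\xi>0$ with $\xi\le b_{k^*}/a_{k^*}$ and $3K\sqrt\xi\le1/6$. Let $k^*\le l<K$, so that $a_{l+1}=\sqrt{a_l}$. Condition on a history with $D_l\ge\xi a_l$.

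If $|\mathcal B_{l+1}|\le\xi a_l/2$, then $D_{l+1}\ge\xi a_l/2\ge\xi a_{l+1}$. Otherwise, the binomial number of new acceptances takes each value with probability at most $(\xi a_l/2)^{-1/2}$. Hence
$$
\mathbb P_0(|D_{l+1}|<\xi a_{l+1}\mid\mathcal F_l)\le\frac{2\xi\sqrt{a_l}+1}{\sqrt{\xi a_l/2}}\le3\sqrt\xi.
$$
The event $D_{l+1}\le-\xi a_{l+1}$ forces $N-q\ge\xi R$, so its unconditional probability tends to zero by (5). Thus
$$\mathbb P_0(G,D_{l+1}<\xi a_{l+1})\le\mathbb P_0(G,D_l<\xi a_l)+3\sqrt\xi+o(1).$$

Starting from (13) and using $a_K=R$, we obtain $\mathbb P_0(D_K\ge\xi R)\ge1/6-o(1)$. By (4), this contradicts $\mathrm{Reg}=o_P(R)$. ∎

**Theorem 1.** Apply Lemma 4 with $m=0$, for which $G$ is the sure event. ∎

**Theorem 3.** Let $m$ be the largest integer with $w_m\ge8\varepsilon/\rho$, or $m=0$ if there is none. Since $\log(1/w_k)\le C(1+\beta)^k$, we have $m\ge K_\varepsilon-O(1)$ uniformly in $\varepsilon$. If $K\le m$, append idle stages until there are $m+1$, which leaves $\Lambda_{K-m}=1$ unchanged.

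Suppose that, along a subsequence, some strategies have expected ex-post envy at most $\varepsilon n$ and worst-case regret $o(n^{1/\Lambda_{K-m}})$. By (5), $\Xi\le\varepsilon n+o(n)$. Then $\mathbb P_0(G)\ge1/2-o(1)$, by (9) if $m\ge1$ and trivially if $m=0$. This contradicts Lemma 4 with $w=w_m$ and $K-m$ remaining stages.

Hence $\mathcal R_n(K,\varepsilon)=\Omega(n^{1/\Lambda_{K-m}})$, and the monotonicity of $\Lambda$ completes the proof. ∎
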